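# A Short Proof of the Error Bound for Acceleration-based Robot Control via Disturbance Observer

Claude

*Autonomous unpublished manuscript*

*Abstract* — This paper gives a short proof of the ultimate boundedness theorem of Sariyildiz, Sekiguchi, Nozaki, Ugurlu and Ohnishi for manipulators controlled through a Disturbance Observer (DOb), in a necessarily corrected form. The assumptions are theirs: the standard manipulator properties, bounded references and disturbances, a common observer bandwidth, and a nominal inertia matrix that dominates the true one. One scalar linear inequality, integrated once, bounds the dynamic error by a decaying transient plus κ times the supremum of their state-dependent radius Γ. The explicit factor κ is missing from the original statement, and examples show that it is needed and sharp. The same inequality gives a constant ultimate bound on the position error, inversely proportional to the bandwidth, when the bandwidth is large enough for a prescribed ball of initial states. Under the stated assumptions, neither of these two restrictions can be dropped.

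## I. INTRODUCTION

A manipulator has to follow its reference in spite of friction, unknown loads and errors in its model. Acceleration-based control (ABC) divides this task between two loops. A DOb estimates and cancels the disturbance torque in the inner loop, and a PD controller shapes the tracking response in the outer loop.

The nonlinear analysis of this scheme rests on its relation to passivity-based control, which was studied by Bickel and Tomizuka [3]. The appropriate energy function goes back to Slotine and Li [4]. Sariyildiz *et al.* [1], extending [2], use this function to obtain their main result, Theorem 2 of [1]. It asserts that the dynamic error is uniformly ultimately bounded with respect to a ball of explicit radius Γ if the nominal inertia dominates the true inertia.

Their argument is the shortest for this theorem known to the present author. It shows that the energy decreases outside the ball, and then asserts that solutions enter the ball and stay there. This last step is not valid, since the ball is in general not a sublevel set of the energy. The usual repair encloses the ball in a sublevel set, proves that this set is invariant, and estimates the time needed to reach it [5, Theorem 4.18]. Moreover, Γ depends on the state, and its boundedness is not proved in [1]. The inertia hypothesis is motivated there by a separate, informal discussion of signs.

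This paper replaces the level-set argument and the sign discussion by one observation: the inertia hypothesis makes the energy a subsolution of the observer's own low-pass filter, driven by a multiple of Γ². The proof of *Theorem 1* therefore consists of differentiating the energy, completing a square and integrating. It invokes no stability theorem and no result of [1]. It keeps the hypotheses and the expression Γ of [1], and it holds for every bandwidth and initial state. Its ultimate radius κΓ is never larger than that of the level-set repair. Read literally, with κ = 1 or as a constant global bound, the statement of [1] is false, as Section V shows. *Theorem 2* then supplies the missing bound on Γ for large bandwidth and initial states in a given ball.

The energy identity is the one used in [1], [4], and the simplification lies in the passage from that identity to the conclusion. Completing a square to obtain a linear differential inequality is a standard device [6, Appendix C]. The proof of *Theorem 2* is an elementary small-gain argument in the spirit of [7]. Semiglobal results of that kind are known for PID-controlled manipulators [8], [9], so no new phenomenon is claimed there. The last example is adapted from Zhao, Zhu and Guo [10].

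Section II lists the assumptions and Section III describes the controller. Section IV contains the proofs. Section V gives examples that limit possible improvements, and Section VI concludes.

## II. PRELIMINARIES

Consider a manipulator with $n$ joints,

$$M(q)\ddot q+C(q,\dot q)\dot q+g(q)=\tau-\tau^{frc}-\tau^{load}. \tag{1}$$

Here $M$ is the inertia matrix, $C\dot q$ collects the Coriolis and centrifugal torques, $g$ is the gravity torque and $\tau$ is the control torque. The matrix $M$ is continuously differentiable, and $C$ and $g$ are continuous. Vector norms are Euclidean and matrix norms are induced.

The reference signals $q^{ref},\dot q^{ref},\ddot q^{ref}$ are continuous and bounded. Friction and load are measurable signals with $\|\tau^{frc}\|\le\beta_{frc}$ and $\|\tau^{load}\|\le\beta_{load}$. Solutions are absolutely continuous, and differential relations hold almost everywhere. As in [1], the model has the following properties.

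*Property 1:* $M(q)$ is symmetric and $mI\le M(q)\le\bar mI$, where $m>0$.

*Property 2:* $\|C(q,\dot q)v\|\le\beta_C\|\dot q\|\|v\|$ for all $v\in\mathbb R^n$.

*Property 3:* $\|g(q)\|\le\beta_g$.

*Property 4:* $v^T(\dot M-2C)v=0$ for all $v\in\mathbb R^n$.

## III. ROBUST POSITION CONTROL VIA DOB

### A. Disturbance Observer

The observer has a bandwidth $\omega>0$, common to all joints, and a constant symmetric nominal inertia matrix $M_n\ge\beta I$, where $\beta>0$. In [1], $\omega$ and $\beta$ are written $g_{DOb}$ and $\beta_{M_n}^{min}$. Let $\beta_{\Delta M}$ be an upper bound for $\|M(q)-M_n\|$. For a desired acceleration $\ddot q^{des}$, the torque and the disturbance estimate $\hat\tau$ are given by

$$\tau=M_n\ddot q^{des}+\hat\tau,\qquad \dot{\hat\tau}=\omega(\tau-M_n\ddot q-\hat\tau)=\omega M_n(\ddot q^{des}-\ddot q). \tag{2}$$

Integration yields

$$\hat\tau=-\omega M_ne_D,\qquad e_D=\dot q-\dot q^{des}, \tag{3}$$

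where $\dot q^{des}$ is the primitive of $\ddot q^{des}$ determined by the initial value of $\hat\tau$. The vector $e_D$ is called the dynamic error.

### B. Acceleration-based Robust Position Controller

Let $e=q-q^{ref}$ be the position error, and let $K_D,K_P$ be diagonal matrices with positive diagonal entries. The outer loop sets

$$\ddot q^{des}=\ddot q^{ref}-K_D\dot e-K_Pe. \tag{4}$$

Thus $\dot e_D=\ddot e+K_D\dot e+K_Pe$. With $z=K_P^{-1}(e_D-\dot e-K_De)$, this becomes

$$\dot z=e,\qquad \dot e=-K_Pz-K_De+e_D. \tag{5}$$

## IV. STABILITY ANALYSIS OF THE ABC SYSTEM

Substituting Eqs. (2) and (3) into Eq. (1) gives

$$M\dot e_D+Ce_D+\omega M_ne_D=-\psi, \tag{6}$$

where $\psi=(M-M_n)\ddot q^{des}+C\dot q^{des}+g+\tau^{frc}+\tau^{load}$. The radius in Eq. (13) of [1] is

$$\Gamma=\frac{\beta_{\Delta M}\|\ddot q^{des}\|+\beta_C\|\dot q\|\|\dot q^{des}\|+\beta_g+\beta_{frc}+\beta_{load}}{\omega\beta}, \tag{7}$$

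so $\|\psi\|\le\omega\beta\Gamma$ by the triangle inequality. The set in [1] is printed as $\{\|e_D\|>\Gamma\}$ but is called compact, and it is read here as $\{\|e_D\|\le\Gamma\}$. Put

$$V=e_D^TM(q)e_D,\qquad \mu=\sqrt{\bar m/m},\qquad \kappa=\sqrt{\min\{\beta,\bar m\}/m}.$$

The main theorem of [1], with its radius corrected, is the following.

**Theorem 1:** Under the assumptions of Sections II and III, let $M_n\ge M(q)$ for all $q$. Then, for every $\omega>0$, every solution and all $t_0\le t$ in its interval of existence,

$$\|e_D(t)\|\le\mu\,\mathrm e^{-\omega(t-t_0)/2}\|e_D(t_0)\|+\kappa\max_{[t_0,t]}\Gamma. \tag{8}$$

In particular, the dynamic error is uniformly ultimately bounded relative to Γ: if $\Gamma\le\gamma$ along the solution and $\|e_D(t_0)\|\le R$, then for each $\varepsilon>0$ one has $\|e_D(t)\|\le\kappa\gamma+\varepsilon$ once $t-t_0\ge(2/\omega)\ln(\mu R/\varepsilon)$.

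**Proof:** Since $M_n\ge M$ and $M_n\ge\beta I\ge(\beta/\bar m)M$, we have $M_n\ge\alpha M$ with $\alpha=\max\{1,\beta/\bar m\}$. Eq. (6), *Property 4* and the inequality $2\beta\Gamma\|e_D\|\le e_D^TM_ne_D+\beta\Gamma^2$ give

$$\dot V=-2\omega e_D^TM_ne_D-2e_D^T\psi\;\le\;-\omega e_D^TM_ne_D+\omega\beta\Gamma^2\;\le\;-\alpha\omega V+\omega\beta\Gamma^2. \tag{9}$$

Multiplying by $\mathrm e^{\alpha\omega t}$ and integrating,

$$m\|e_D(t)\|^2\le V(t)\le \mathrm e^{-\alpha\omega(t-t_0)}\,\bar m\|e_D(t_0)\|^2+\frac\beta\alpha\max_{[t_0,t]}\Gamma^2 .$$

As $\alpha\ge1$ and $\beta/\alpha=m\kappa^2$, taking square roots gives Eq. (8). Q.E.D.

**Remark 1:** Eq. (9) also contains the intermediate assertions of [1] about the ball of radius exactly Γ. Its first inequality gives $\dot V\le\omega\beta(\Gamma^2-\|e_D\|^2)$. Hence $\dot V<0$ outside that ball, and $\|e_D\|\ge\Gamma+\varepsilon$ cannot persist from time $t_0$ for longer than $V(t_0)/(\omega\beta\varepsilon^2)$. Neither conclusion needs a bound on Γ.

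**Remark 2:** The hypothesis $M_n\ge M$ serves only to make $\alpha\ge1$, so that

$$\dot V\le\omega(\beta\Gamma^2-V).$$

Thus $V$ lies below the response of the observer's filter $\omega/(s+\omega)$ to the input $\beta\Gamma^2$, started from the same value. No information about the sign of $e_D^T(M-M_n)\ddot q^{des}$ is required.

**Remark 3:** For $\Gamma\le\gamma$, the level-set theorem [5, Theorem 4.18] with *Property 1* gives the ultimate radius $\mu\gamma$. One always has $\kappa\le\mu$, with strict inequality when $\beta<\bar m$. In particular, gravity, friction and load contribute at most $\mu(\beta_g+\beta_{frc}+\beta_{load})/(\omega\beta)$ to Eq. (8). This decreases with both the bandwidth and the nominal inertia, in agreement with the tuning rule of [1].

The proof of the main theorem is now complete. The next result goes beyond the argument of [1] by replacing Γ with a constant.

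Let $X=(z,e,e_D)$ be the closed-loop state. At each joint, Eq. (5) is a second-order linear system with positive coefficients, and so it is exponentially stable. Variation of constants gives $c\ge1$ and $\lambda>0$, depending only on $K_D$ and $K_P$, such that

$$\|X(t)\|\le c\,\mathrm e^{-\lambda(t-s)}\|X(s)\|+c\max_{[s,t]}\|e_D\|\qquad(s\le t). \tag{10}$$

Each of $\ddot q^{des}$, $\dot q$ and $\dot q^{des}$ is a bounded reference signal plus a linear function of $X$ whose coefficients do not involve $\omega$. By Eq. (7), there is therefore a constant $L>0$, independent of $\omega$ and of the solution, with

$$\kappa\Gamma\le L(1+\|X\|)^2/\omega. \tag{11}$$

**Theorem 2:** Under the assumptions of *Theorem 1*, let $R>0$, $\rho=c(R+\mu R+2)$ and $\omega\ge L(1+\rho)^2$. Then every maximal solution with $\|X(t_0)\|\le R$ exists for all $t\ge t_0$ and satisfies $\|X(t)\|<\rho$. Moreover, there is a time $T$, independent of $t_0$ and of the solution, such that

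$$\|X(t)\|\le\frac{1+cL(2+c)^2}{\omega}\qquad(t\ge t_0+T). \tag{12}$$

In particular, Eq. (12) bounds both the position error and the dynamic error.

**Proof:** Suppose that $\|X\|$ first reaches $\rho$ at time $t$. On $[t_0,t]$, Eq. (11) gives $\kappa\Gamma\le1$, so Eq. (8) gives $\|e_D\|\le\mu R+1$. Eq. (10) then gives $\|X(t)\|\le c(R+\mu R+1)<\rho$, a contradiction. Hence $\|X\|<\rho$ and $\kappa\Gamma\le1$ throughout, and the solution, being bounded, exists for all $t\ge t_0$.

Choose $h>0$ with $c\rho(\mathrm e^{-\lambda h}+\mu\,\mathrm e^{-\omega h/2})\le\min\{1,1/\omega\}$. For $t\ge t_0+2h$, apply Eq. (8) from time $t-2h$ and Eq. (10) from time $t-h$ to obtain

$$\|X(t)\|\le\min\{1,1/\omega\}+c\max_{[t-2h,t]}\kappa\Gamma. \tag{13}$$

Thus $\|X\|\le1+c$ from time $t_0+2h$ onward, and then $\kappa\Gamma\le L(2+c)^2/\omega$ by Eq. (11). Inserting this in Eq. (13) proves Eq. (12) with $T=4h$. Q.E.D.

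## V. EXAMPLES

The following exact examples show that the qualifications in the two theorems do not come from the method of proof. They are not used in Section IV. All of them satisfy *Properties 1–4* and $M_n\ge M(q)$, and have no gravity or friction. We take $\beta_g=\beta_{frc}=0$; sufficiently small positive values lead to the same conclusions.

### A. The Factor κ Is Needed and Is Sharp

Take a periodic solution of

$$M\ddot q+C\dot q+\omega M_n\dot q=-\tau^{load}, \tag{14}$$

and generate the reference by the stable filter

$$\ddot q^{ref}+K_D\dot q^{ref}+K_Pq^{ref}=K_D\dot q+K_Pq.$$

This reference and its first two derivatives are continuous and bounded, and $\ddot q^{des}=0$. Initialize the observer so that $\dot q^{des}=0$. Then $q$ is a closed-loop motion with $e_D=\dot q$, and $\Gamma=\beta_{load}/(\omega\beta)$ is constant.

First consider a balanced pan–tilt arm whose second link has isotropic inertia, with $M=\mathrm{diag}(1,1/3)$ and $C=0$. Let $M_n=I$, $\omega=\beta=1$ and $\tau^{load}=-(\cos t,\sin t)$, so that $\Gamma=1$. Eq. (14) has a periodic solution with

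$$e_D=\dot q=\left(\frac{\cos t+\sin t}{2},\ \frac{9\sin t-3\cos t}{10}\right).$$

Here $\|e_D\|^2=0.34$ at $t=j\pi$ and $\|e_D\|^2=1.06$ at $t=j\pi+\pi/2$, for every integer $j$. The error therefore leaves the ball of radius Γ infinitely often.

For sharpness, let $n=1$, $k>1$ and $0<\delta<1/(1+2k)$. Choose a smooth $M$ with $1\le M\le k^2$, $M(0)=1$, and $M=k^2$ for $|q|\ge\delta$. Put $C=M'(q)\dot q/2$, $\omega=1$ and $M_n=\beta=\beta_{load}=k^2$. Then $\kappa=k$ and $\Gamma=1$.

Start Eq. (14) from rest with $\tau^{load}=-k^2$. While $q\le-\delta$ the equation is $\ddot q+\dot q=1$, so a sufficiently negative starting position gives $\dot q^2\ge1-\delta$ at $q=-\delta$. The energy $V=M\dot q^2$ satisfies

$$\dot V=2k^2\dot q(1-\dot q)\le k^2-V.$$

Hence $V\le k^2$ and $\dot q\le k$, and $dV/dq=2k^2(1-\dot q)\ge-2k^3$ while $\dot q>0$. The joint therefore reaches $q=0$ with

$$\dot q^2=V\ge k^2\bigl(1-(1+2k)\delta\bigr)>0.$$

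Now reverse the load. Then $d\sqrt V/dt\le-k$ until the joint stops. Return it to its starting position by a smooth rest-to-rest motion, slow enough that Eq. (14) requires a load of at most $k^2$, and repeat. For this periodic motion,

$$\limsup_{t\to\infty}|e_D|\ge\kappa\Gamma\sqrt{1-(1+2k)\delta}.$$

Since $\delta$ can be arbitrarily small, the factor $\kappa=k$ in Eq. (8) cannot be lowered.

### B. A Constant Bound Needs a Condition on the Bandwidth

Consider a horizontal two-link arm whose second link has its center of mass on the elbow axis, so that $M$ is constant and $C=0$. Take zero reference, zero load, $\omega=1$ and

$$M=\begin{bmatrix}2&1\\1&1\end{bmatrix},\quad M_n=M+11\begin{bmatrix}1&2\\2&4\end{bmatrix},\quad K_D=\mathrm{diag}(40,1),\quad K_P=\mathrm{diag}(400,1).$$

The closed loop is $P(d/dt)z=0$, where

$$P(s)=s^3M+M_n\bigl[(K_D+I)s^2+(K_P+K_D)s+K_P\bigr].$$

One finds $\det P(0)=22400>0$ and

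$$\det P(20)=\det\begin{bmatrix}348800&27343\\596800&45845\end{bmatrix}=-327566400<0.$$

So $P(s_0)v=0$ for some $s_0\in(0,20)$ and some real $v\ne0$. Along the solution $z=\mathrm e^{s_0t}v$, both $e=s_0z$ and $e_D=(s_0^2I+s_0K_D+K_P)z$ are unbounded, however small $v$ is.

### C. A Constant Bound Needs a Restriction on the Initial State

This example uses the circular orbits of [10, Section 4.2]. Let $n=2$ and $M(q)=(2-\cos\|q\|)I$, with $C$ given by the Christoffel symbols of $M$. Take $M_n=3I$, $K_D=K_P=I$, zero reference and zero load. For any $\omega>0$, the controller is

$$\tau=-3\bigl[(1+\omega)(\dot q+q)+\omega z\bigr].$$

Put $\nu^2=\omega/(1+\omega)$, $q=r(\cos\nu t,\sin\nu t)$ and $z=-\dot q/\nu^2$. Then $\dot z=q$ and $\tau=-3(1+\omega)q$, and Eq. (1) reduces to

$$2-\cos r+\tfrac12 r\sin r=3(1+\omega)^2/\omega.$$

The right side exceeds 1. The left side equals 1 at $r=2\pi j$ and tends to infinity along $r=2\pi j+\pi/2$, so there are arbitrarily large roots $r$. Each gives a periodic solution with $\|e_D\|\ge\|e\|=r$. Thus no bandwidth provides one ultimate bound for all initial states.

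This inertia matrix is not periodic in the joint angles. The example shows that *Properties 1–4* do not imply a global bound, and it does not decide that question for periodic inertia matrices.

## VI. CONCLUSION

Under the assumptions of [1], the corrected form of its main theorem follows by integrating the single inequality (9). The ultimate radius is κ times the bound on Γ, and the factor κ is sharp. If the bandwidth is large enough for the chosen ball of initial states, the same estimate bounds Γ itself and gives an ultimate position error of order $1/\omega$. The analysis concerns the continuous-time controller with exact measurements. Noise, sampling and the separate regulation statement in Theorem 3 of [1] are not treated.

## REFERENCES

[1] E. Sariyildiz, H. Sekiguchi, T. Nozaki, B. Ugurlu and K. Ohnishi, "A stability analysis for the acceleration-based robust position control of robot manipulators via disturbance observer," *IEEE/ASME Trans. Mechatronics*, vol. 23, no. 5, 2018; arXiv:1902.07708.

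[2] E. Sariyildiz *et al.*, "A nonlinear stability analysis for the robust position control problem of robot manipulators via disturbance observer," in *Proc. IEEE Int. Conf. Mechatronics*, 2015.

[3] R. Bickel and M. Tomizuka, "Passivity-based versus disturbance observer based robot control: Equivalence and stability," *ASME J. Dyn. Syst. Meas. Control*, vol. 121, no. 1, 1999.

[4] J.-J. E. Slotine and W. Li, "On the adaptive control of robot manipulators," *Int. J. Robot. Res.*, vol. 6, no. 3, 1987.

[5] H. K. Khalil, *Nonlinear Systems*, 3rd ed. Prentice Hall, 2002.

[6] M. Krstić, I. Kanellakopoulos and P. V. Kokotović, *Nonlinear and Adaptive Control Design*. Wiley, 1995.

[7] Z.-P. Jiang, A. R. Teel and L. Praly, "Small-gain theorem for ISS systems and applications," *Math. Control Signals Syst.*, vol. 7, 1994.

[8] I. Cervantes and J. Alvarez-Ramirez, "On the PID tracking control of robot manipulators," *Syst. Control Lett.*, vol. 42, no. 1, 2001.

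[9] A. Chaillet, A. Loría and R. Kelly, "Robustness of PID-controlled manipulators vis-à-vis actuator dynamics and external disturbances," *Eur. J. Control*, vol. 13, no. 6, 2007.

[10] C. Zhao, J. Zhu and L. Guo, "On global regulatability of robot manipulators by classical PID," arXiv:2609.01207, 2026.
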